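# No Polynomial-Size One-Shot Convex Program Exists for Data-Driven Risk-Averse Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-neutral control problem can be solved from data by one linear program (LP), whose variables are fixed in advance and to which each sample adds a constraint. This paper shows that risk-averse control has no comparable convex program, whatever encoding is used. The result covers entropic risk at every risk factor, conditional value-at-risk at every nontrivial level, and the common robust criteria. For $n$ states and $n$-bit costs, consider a one-shot convex program with $m$ variables and $L$ bits of precision. Three bounds are proved: 1) at every fixed discount factor, $m+L\ge\exp(n^{1/5-o(1)})$, although value iteration runs in polynomial time; 2) for long horizons and polynomial precision, $m\ge\exp(n^{1/2-o(1)})$; and 3) in that regime $m=\exp(n^{1/2+o(1)})$ is attained. The lower bounds allow arbitrary convex constraint sets and use no complexity assumption.

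## I. Introduction

The LP approach to dynamic programming is well suited to learning from stored data. Its decision variables are chosen before any data arrive, each sample contributes one constraint, and a single optimization returns the value function. Constraint sampling [2] and the scenario approach [3] rely on this structure, because their guarantees depend on the number of variables and not on the number of possible constraints.

Han, Mazouchi, Nageshrao and Modares [1] sought the same structure for the risk-averse optimal control (RAOC) problem with entropic risk. They proposed a one-shot program, together with value iteration (VI) and policy iteration schemes. Their one-shot program is described as convex, but its feasible set is not convex in general (Remark 1). The underlying question is whether some other choice of variables gives a one-shot convex program of reasonable size.

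The same obstacle is known for robust Markov decision processes (MDPs) [4]. Grand-Clément and Petrik [5] removed it by regularization and an exponential change of variables. Their coefficients are exponentially large, and they posed the search for a tractable formulation as an open problem. The convex programs for games in [6]–[8] have the same defect. Wolter and Sutter [9] control the scale by repeatedly recentering the program. Zhong and Ye [10] obtain a polynomial-size LP at fixed discount by encoding a run of policy iteration, so its variables grow with the list of actions. They also show that an efficiently constructible LP, with the discount as an input, would solve parity games in polynomial time. None of these works rules out a small one-shot program.

This paper settles the question through the following results.

1. At every discount factor, each one-shot convex program has dimension or bit length exponential in a power of the number of states (Theorem 1).
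2. For long horizons and polynomial bit length, the dimension is at least $\exp(n^{1/2-o(1)})$ (Theorem 2).
3. A program of dimension $\exp(n^{1/2+o(1)})$ and small bit length exists for every risk measure, so the second bound is sharp (Theorem 3).

The lower bounds turn a convex program into a low-rank matrix with prescribed signs, and then force an optimal-transport potential of that matrix to grow. The proof borrows Beigel's doubling argument [12] and Sherstov's pattern matrices [13]. Combining approximation theory with a rescaling of the matrix follows Forster [14] and Razborov and Sherstov [15]. Forster's rescaling applies to a full matrix, whereas a version for a sparse set of entries is needed here (Lemma 4). Its proof uses the conditioning device of [16]. Lemma 7 uses a determinant exchange familiar from barycentric spanners [17]. Related questions about low-rank sign representations are discussed in [18].

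Section II defines the problem and Section III states the results. Section IV constructs the matrix, Section V proves the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

*Notation:* $[n]=\{1,\dots,n\}$, $\mathbf 1$ is an all-ones array, and $\mathrm{KL}$ is relative entropy in nats. Distances are Euclidean unless stated otherwise. Implicit constants depend only on the risk measure.

## II. Problem Formulation

### A. Sampled Bellman inequalities

Let $\mathcal X$ be a set of $n$ states with initial state $x_0$. Let $\gamma\in(0,1)$ be the discount factor and $H=1/(1-\gamma)$ the horizon. A *sample*
$$d=\big(x;\,(l_1,x_1'),\dots,(l_Z,x_Z')\big),\qquad 1\le Z\le n,$$
records $Z$ outcomes of one action applied at $x$. Each outcome consists of a successor $x_i'$ and an integer cost with $|l_i|\le2^b$, where $b\ge1$ is an integer. A *dataset* $\mathcal D$ is a set of samples containing at least one at each state.

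A *risk measure* $\rho$ is a real function, defined on each $\mathbb R^Z$, that is nondecreasing and satisfies $\rho(0)=0$ and $\rho(v+s\mathbf 1)=\rho(v)+s$. A vector $V\in\mathbb R^{\mathcal X}$ *satisfies* $d$ if
$$V(x)\le\hat{\mathcal T}_dV:=\rho\big(l_1+\gamma V(x_1'),\dots,l_Z+\gamma V(x_Z')\big).\tag{1}$$
Let $\mathcal TV(x)$ be the minimum of $\hat{\mathcal T}_dV$ over the samples of $\mathcal D$ at $x$. The operator $\mathcal T$ is a monotone $\gamma$-contraction in the sup-norm. Its fixed point $V^*_{\mathcal D}$ is the optimal nested risk [11], and $\|V^*_{\mathcal D}\|_\infty\le2^bH$.

**Assumption 1.** There are $\beta\in(0,1)$ and $\rho_0\ge0$ such that, for every $Z$, every $v\in\mathbb R^Z$ and every $A\subseteq[Z]$ with $|A|\ge\beta Z$,
$$\rho(v)\ge\frac1{|A|}\sum_{i\in A}v_i-\rho_0.\tag{2}$$

Thus a few very good outcomes cannot offset the rest. The following measures satisfy (2):

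- entropic risk $\alpha^{-1}\ln(Z^{-1}\sum_ie^{\alpha v_i})$, for any $\alpha>0$, with $\beta=1/2$ and $\rho_0=\alpha^{-1}\ln2$;
- conditional value-at-risk with tail fraction $\beta$, and the worst case $\max_iv_i$, with $\rho_0=0$;
- the worst expectation over a relative-entropy or total-variation ball of fixed positive radius, with $\rho_0=0$.

**Remark 1.** For entropic risk, (1) is the sampled Bellman inequality of [1]. The convex function is on its larger side. For instance,
$$V_1\le\alpha^{-1}\ln\tfrac12\big(e^{\alpha\gamma V_2}+e^{\alpha\gamma V_3}\big)$$
holds at $(v,1,-1)$ and $(v,-1,1)$ for $v=\alpha^{-1}\ln\cosh(\alpha\gamma)$, but fails at their midpoint.

**Remark 2.** Costs here depend on the outcome. Equivalently, one may use augmented states $(x,l)$ with state cost $l/\gamma$. The value function is then $l/\gamma+V(x)$, which lies in the span of $n+1$ known basis functions, as assumed in [1, Problem 3].

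**Lemma 1.** 1) If $V$ satisfies every sample of $\mathcal D$, then $V\le V^*_{\mathcal D}$.

2) Let $\mathcal X'\subseteq\mathcal X$. Suppose each $x\in\mathcal X'$ has a sample $d\in\mathcal D$ with successors in $\mathcal X'$ and $\hat{\mathcal T}_d\bar V\le\bar V(x)$. Then $V^*_{\mathcal D}\le\bar V$ on $\mathcal X'$.

*Proof.* Let $\delta$ be $\max_{\mathcal X}(V-V^*_{\mathcal D})$ in the first case and $\max_{\mathcal X'}(V^*_{\mathcal D}-\bar V)$ in the second. In both cases the properties of $\rho$ give $\delta\le\gamma\delta$. ∎

### B. One-shot convex programs

**Definition 1.** Let $m,L\ge1$ be integers. A *one-shot convex program of dimension $m$ and precision $L$* consists of a convex set $\mathcal C_d$ for each sample $d$ and a convex set $\mathcal K_\tau$ for each integer $\tau$. All these sets lie in the ball of radius $2^L$ about the origin of $\mathbb R^m$. For every dataset $\mathcal D$ and every $\tau$:

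- **(C1)** if $V^*_{\mathcal D}(x_0)\ge\tau$, then $\mathcal K_\tau$ and the sets $\mathcal C_d$, $d\in\mathcal D$, have a common point;
- **(C2)** if $V^*_{\mathcal D}(x_0)\le\tau-1$, then no point is within distance $2^{-L}$ of all these sets.

Here $\mathcal C_d$ is the constraint contributed by $d$. The set $\mathcal K_\tau$ is a superlevel set of the objective, or of the function that reads the value at $x_0$ from the variables. Condition (C2) says that $L$ correct bits suffice to determine the value to within one cost unit.

The sets may depend arbitrarily on $\rho,n,b,\gamma$. They need not be efficiently describable, and the variables need not represent a value function. Each sample may also use any number of private auxiliary variables, since projections of convex sets are convex.

**Problem 1.** Determine the pairs $(m,L)$ for which a one-shot convex program exists.

The two known constructions fit Definition 1. The second is the substitution used in [5].

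**Proposition 1.** For the expectation there is a program with $m=n$ and $L=O(b+\ln(nH))$. For entropic risk there is one with $m=n$ and $L=O(2^bH+\ln n)$.

*Proof.* Within the cube $\|V\|_\infty\le2^bH$, take the solution sets of (1) and of $V(x_0)\ge\tau$. The point $V^*_{\mathcal D}$ gives (C1). If $V$ is within $\delta$ of all the sets in sup-norm, then $V-2\delta H\mathbf 1$ satisfies every sample. Lemma 1 then gives $\tau\le V^*_{\mathcal D}(x_0)+(2H+1)\delta$, so the tolerance $\delta=1/(4H)$ suffices for (C2).

For the expectation these sets are convex. For entropic risk put $w=e^{\alpha V}$. Then (1) becomes
$$w(x)\le Z^{-1}\sum_ie^{\alpha l_i}w(x_i')^\gamma,$$
whose right side is concave. The image of the cube has radius at most $\sqrt n\,e^{\alpha2^bH}$. Within distance $e^{-\alpha2^bH}/2$ of that image, the inverse map is $2\alpha^{-1}e^{\alpha2^bH}$-Lipschitz. ∎

## III. Size of One-Shot Convex Programs for the RAOC Problem

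In Theorems 1 and 2, $\rho$ satisfies Assumption 1, the constants $c>0$ and $n_0$ depend only on $\beta$ and $\rho_0$, and $n\ge n_0$.

**Theorem 1** (Every discount factor). For every $\gamma\in[1/n,1)$, every one-shot convex program satisfies
$$\ln\big(n(m+L)\big)\ge c\min\left\{\Big(\frac n{\ln^2n}\Big)^{1/5},\ \frac{\sqrt b}{\ln n}\right\}.$$
In particular, $m+L\ge\exp(n^{1/5-o(1)})$ when $b=n$.

**Theorem 2** (Long horizons). Every one-shot convex program with $n^3L\le\min\{2^b,H\}$ satisfies
$$\ln(m+1)\ge\frac{c\sqrt n}{\ln n\,\big(\ln(nL)\big)^{3/2}}.$$

Both theorems are proved in Section V.

**Theorem 3** (Matching construction). For every risk measure and all $n\ge2$, $b$ and $\gamma$, there is a one-shot convex program with
$$\ln m+L=O\big(\sqrt n\,\ln n\,\ln(n+b+\ln H)\big).$$

*Proof.* See Appendix E. ∎

Theorems 2 and 3 give the following.

**Corollary 1.** Let Assumption 1 hold, and let $b=n$, $H=2^n$ and $L=n^q$ for a fixed integer $q\ge1$. The least dimension of a one-shot convex program is $\exp(n^{1/2+o(1)})$.

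For LPs, the tolerance in (C2) is automatic.

**Corollary 2.** Let Assumption 1 hold, with $b=n$ and $\gamma$ fixed. Let $\mathcal C_d,\mathcal K_\tau\subseteq\mathbb R^m$ be polyhedra given by any number of inequalities with $\ell$-bit integer coefficients. Suppose they intersect in case (C1) and have empty intersection in case (C2). Then $m+\ell\ge\exp(n^{1/5-o(1)})$.

*Proof.* Put $s=m(\ell+\ln m)$. By Cramer's rule, a nonempty intersection has a point of norm $2^{O(s)}$. For an empty intersection, a basic Farkas certificate derives $0\le-1$ from at most $m+1$ inequalities, with multipliers at most $2^{O(s)}$. Every point is then at distance at least $2^{-O(s)}$ from one of the sets. Intersecting with a ball gives a program with $L=O(s)$, and Theorem 1 applies. ∎

**Remark 3.** VI reaches unit accuracy in $O(H(b+\ln H))$ steps. As observed in [1], each step is an LP in $n$ variables. At fixed discount, a short sequence of small LPs therefore achieves what no small one-shot program can. Theorem 1 is not a bound on running time. It also does not restrict programs that are recentered using the dataset [9], or whose shared variables grow with it [10].

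## IV. From a One-Shot Program to a Low-Rank Matrix

Fix a one-shot convex program, let Assumption 1 hold, and let $n$ be large. Put $M=m+1$ and $\kappa=2^{2L+2}$, so that $\ln\kappa<3L$.

### A. Parameters

For an integer $R\ge32\ln n$ to be chosen later, set
$$W=\lceil100R\ln M\ln n\rceil,\qquad k=16W^2,\qquad h=\Big\lceil\frac{\beta k}{1-\beta}\Big\rceil,$$
$$\lambda=1+\frac{(h+1)(1-\gamma)}\gamma,\qquad g=\Big\lceil\frac{(1+\rho_0)(h+1)}\gamma\Big\rceil.$$
Define *levels* by $t_0=0$ and $t_{s+1}=\lceil\lambda t_s\rceil+1$. Then $t_1=1$ and $t_s\le2s\lambda^s$. For an integer $Y\ge t_2$, also chosen later, set $Q=4kY$.

Lemmas 2–7 assume that
$$kR<n\qquad\text{and}\qquad gQ\le2^b.\tag{3}$$
For large $n$, the first inequality implies $h+k\le n$.

### B. Rows, columns and signs

Identify $\mathbb Z_Q$ with $\{0,\dots,Q-1\}$. A *column* is an array $a\in\mathbb Z_Q^{k\times R}$, and will encode a value vector. A *row* is a list $p=(r_j,z_j)_{j\in[k]}$ with $r_j\in[R]$ and $z_j\in\mathbb Z_Q$, and will encode a dataset. Define
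$$y_j(p,a)=a_{j,r_j}-z_j\pmod Q,$$
using the representative in $(-Q/2,Q/2]$.

A row is *regular* if $Y\le z_j<Q-Y$ for all $j$. At most half of the rows are irregular. For a regular row, $|y_j|\le Y$ implies that $a_{j,r_j}=z_j+y_j$ as integers.

Add a coordinate $y_0=t_1=1$, and split the indices into two *sides*, $I=\{0,\dots,k/2\}$ and $J=\{k/2+1,\dots,k\}$. Call $y\in\{-Y,\dots,Y\}^k$ *admissible* if each positive $y_j$ is a level $t_s$, with $s$ odd for $j\in I$ and even for $j\in J$.

For admissible $y$, exactly one side attains $\max_{0\le j\le k}y_j$. Put $\sigma(y)=1$ if that side is $I$, and $\sigma(y)=-1$ otherwise. The other side is the *losing side*. By the definition of the levels,
$$\max_jy_j\ge\lambda y_i+1\quad\text{for every $i$ on the losing side}.\tag{4}$$

**Lemma 2.** There is a matrix $F(p,a)$ of rank at most $M$ with the following properties. All entries satisfy $|F|\le\kappa$, and $F=1$ on irregular rows. Whenever $p$ is regular and $y=y(p,a)$ is admissible, $\sigma(y)F(p,a)\ge1$.

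*Proof.* By (3), $kR$ states other than $x_0$ can be labelled by the pairs $(j,r)$. For a column $a$, let $V_a(j,r)=g\,a_{j,r}$, and let $V_a=0$ at all other states. The *default sample* at a state is a single self-loop of cost $2^b$. Every $V_a$ satisfies all default samples.

Let $\mathcal D_a$ be the set of all samples that $V_a$ satisfies. Lemma 1 gives $V^*_{\mathcal D_a}(x_0)\ge0$. By (C1), there is a point
$$w_a\in\mathcal K_0\cap\bigcap_{d\in\mathcal D_a}\mathcal C_d.$$

Fix a regular row $p$. Put $x_j=(j,r_j)$ for $j\in[k]$, and $z_0=-1$. For $0\le i\le k$, define a sample $d_i$ at $x_i$ from outcomes of the form
$$\big(\lfloor gz_i-\gamma gz_j\rfloor,\ x_j\big).$$
It has one such outcome for each $j$ on the side opposite to $i$, and $h$ outcomes with $j=i$. There are at most $n$ outcomes, with costs in $[-gQ,gQ]$. Let $\mathcal D_p$ consist of $d_0,\dots,d_k$ and the default samples at the remaining states. Lemma 1, applied with $\bar V(x_j)=gz_j$, gives
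$$V^*_{\mathcal D_p}(x_0)\le-g\le-1.\tag{5}$$

Suppose $y=y(p,a)$ is admissible. Then $V_a(x_j)=g(z_j+y_j)$ for $0\le j\le k$. Let $i$ be on the losing side and let $j$ attain the maximum of $y$. Apply (2) to the $h$ self-loops and the outcome leading to $x_j$. Using (4) and $\gamma(h+\lambda)=h+1$,
$$\hat{\mathcal T}_{d_i}V_a\ge gz_i+\gamma g\,\frac{hy_i+y_j}{h+1}-1-\rho_0\ge g(z_i+y_i)+\frac{\gamma g}{h+1}-1-\rho_0\ge V_a(x_i).$$
Thus $V_a$ satisfies all samples of the losing side.

Let $\mathcal H_\pm$ be the convex hull of the points $w_a$ for which $y(p,a)$ is admissible with sign $\pm1$. Both hulls lie in $\mathcal K_0$ and in the sets of the default samples. Moreover, $\mathcal H_+\subseteq\mathcal C_{d_i}$ for $i\in J$, and $\mathcal H_-\subseteq\mathcal C_{d_i}$ for $i\in I$. By (5) and (C2), the distance between the hulls exceeds $2^{-L}$. Hence there are a unit vector $\nu_p$ and a number $|\vartheta_p|\le2^L$ with
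$$\pm(\langle\nu_p,w\rangle-\vartheta_p)\ge2^{-L-1}\quad\text{on }\mathcal H_\pm.$$
Set $F(p,a)=2^{L+1}(\langle\nu_p,w_a\rangle-\vartheta_p)$ on regular rows and $F=1$ on the others. Every row is an affine function of $w_a\in\mathbb R^m$, so the rank is at most $m+1$. ∎

**Remark 4.** The proof uses (C2) only for datasets with one sample per state. By Helly's theorem, it needs (C1) only for datasets with at most $m+n+1$ samples.

## V. A Transport Potential and the Lower Bounds

### A. The potential

For a nonempty set $B\subseteq\{-Y,\dots,0\}$ and an integer $s\ge0$, define the *box* $\Lambda(B,s)=\Lambda_1\times\dots\times\Lambda_k$. The factor $\Lambda_j$ consists of $B$ and the levels $t_i$, $1\le i\le s$, with $i$ odd if $j\in I$ and even if $j\in J$. All boxes are required to satisfy
$$t_s\le Y\qquad\text{and}\qquad|B|+s\le e^{R/16}.\tag{6}$$
Every vector in a box is admissible. Since $R$ is large, (6) gives $\ln(R|\Lambda_j|)\le R/8$.

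Let $\mathcal P(B,s)$ be the set of pairs with $y(p,a)\in\Lambda(B,s)$. A *coupling* is a probability measure on $\mathcal P(B,s)$ whose row and column marginals are both uniform. The uniform measure $\omega$ on $\mathcal P(B,s)$ is a coupling.

**Definition 2.** For a matrix $G$ with no zero on $\mathcal P(B,s)$, let
$$\Phi_G(B,s)=\max_{\text{couplings }\mu}\mathbb E_\mu\ln|G|,$$
and write $\Phi=\Phi_F$.

Lemma 2 gives
$$0\le\Phi(B,s)<3L.\tag{7}$$
Multiplying $G(p,a)$ by $e^{u(p)+v(a)}$ preserves its rank and signs. It adds $\mathbb Eu+\mathbb Ev$ to $\Phi_G$, where the means are uniform.

The next two lemmas show that a low-rank matrix that is large along one coupling is also fairly large on average.

**Lemma 3.** If a coupling has the form $\mu(p,a)=G(p,a)\,\omega(p,a)$, then $\mathrm{KL}(\mu\|\omega)\le R\ln\operatorname{rank}G$.

*Proof.* See Appendix A. ∎

**Lemma 4.** If $G$ has rank at most $M$ and no zero on $\mathcal P(B,s)$, then
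$$\Phi_G(B,s)\le\ln\mathbb E_\omega|G|+0.03\,W.$$

*Proof.* For $q\ge1$, let $\phi_q$ be the maximum of $\mathbb E_\mu\ln|G|-q^{-1}\mathrm{KL}(\mu\|\omega)$ over couplings. The maximizer $\mu_q$ has full support, because $\omega$ does and $t\ln t$ has infinite slope at zero. The Lagrange conditions give
$$\mu_q=|G|^qe^{u(p)+v(a)}\omega.$$
For even $q$, the entrywise power $|G|^q$ has rank at most $M^q$. Lemma 3 then gives $\mathrm{KL}(\mu_q\|\omega)\le qR\ln M$. Using $\mu_q$ as a candidate for $\phi_{q/2}$ yields
$$\phi_{q/2}\ge\phi_q-R\ln M.$$

Each column is paired with $\prod_jR|\Lambda_j|\le e^{kR}$ rows. Hence every coupling has $\mathrm{KL}(\mu\|\omega)<n$, and $\phi_q\ge\Phi_G-1$ for $q=2^{\lceil\log_2n\rceil}$. Jensen's inequality gives $\phi_1\le\ln\mathbb E_\omega|G|$. The total loss is at most $1+\lceil\log_2n\rceil R\ln M\le0.03\,W$. ∎

### B. Growth of the potential

**Lemma 5.** Let $G$ have rank at most $M$, with $|G|\le1$ on $\mathcal P(B,s)$. Let $f(y)$ be the mean of $G$ over the pairs with $y(p,a)=y$. For $y^+,y^-\in\Lambda(B,s)$ and $\xi\in\{\pm1\}^k$, write $y^\xi=(y_j^{\xi_j})_j$. Then $\xi\mapsto f(y^\xi)$ is uniformly within
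$$\eta:=\sqrt M\,2^{-W/2}$$
of a polynomial of degree less than $W$.

*Proof.* See Appendix B. ∎

**Lemma 6** (Raising the top level). $\Phi(B,s+W)\ge\Phi(B,s)+W/10$.

*Proof.* See Appendix C. ∎

At fixed discount the levels grow geometrically, so Lemma 6 can be applied only a few times before the costs exceed $b$ bits. The next lemma returns the top level to zero at a small loss, so that the same levels can be reused.

**Lemma 7** (Resetting the top level). Let $K=3ML$ and $s\ge1$. Suppose $B'$ contains $v-qt_s$ for all $v\in B\cup\{t_1,\dots,t_s\}$ and $q\in[2K]$. Then
$$\Phi(B',0)\ge\Phi(B,s)-\ln M-1.$$

*Proof.* See Appendix D. ∎

### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $R=\lceil48\ln(n(m+L))\rceil$, $K=3ML$ and $Y=(6KL+1)t_W$. For $0\le i\le3L$, let
$$B_i=\{t_s-qt_W:\ 0\le s\le W,\ 1\le q\le2Ki+1\}.$$
Suppose (3) holds. Then
$$|B_i|+W\le(W+1)(6KL+2)\le\big(n(m+L)\big)^3\le e^{R/16},$$
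so the boxes $\Lambda(B_i,0)$ and $\Lambda(B_i,W)$ satisfy (6). Lemmas 7 and 6 give
$$\Phi(B_{i+1},0)\ge\Phi(B_i,W)-\ln M-1\ge\Phi(B_i,0)+1.$$
Thus $\Phi(B_{3L},0)\ge3L$, contrary to (7). Therefore (3) fails.

Note that $W=O(R^2\ln n)$. If $kR\ge n$, then $n=O(R^5\ln^2n)$. Otherwise $kR<n$ and $gQ>2^b$. In that case $\lambda\le n^2$, $g=O(n^2)$ and $t_W\le2Wn^{2W}$, so
$$b=O(W\ln n+R)=O(R^2\ln^2n).$$
Either case gives the stated bound. ∎

*Proof of Theorem 2.* Take $R=\lceil32\ln(nL)\rceil$ and $B=\{0\}$. Let $T$ be the least multiple of $W$ with $T\ge30L$, and let $Y=t_T$.

Suppose $kR<n$. Then $T\le31\sqrt n\,L$, so (6) holds for all $s\le T$. Since $H\ge n^3L$, we have $\lambda\le1+2/(n^2L)$. Hence $\lambda^T\le2$ and $Y\le4T$. It follows that $gQ=O(n^{5/2}L)$, which is at most $2^b$ for large $n$. So (3) holds.

Repeated use of Lemma 6 now gives $\Phi(B,T)\ge T/10\ge3L$, contrary to (7). Therefore
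$$n\le kR=O(R^3\ln^2M\ln^2n),$$
which is the stated bound. ∎

## VI. Conclusion

Risk-neutral control has a one-shot convex program of polynomial size. Under entropic risk, conditional value-at-risk and the common robust criteria, no such program exists at any fixed discount factor. The exponential change of variables keeps the dimension small at the price of very long numbers. For long horizons and short numbers, the optimal dimension is $\exp(n^{1/2+o(1)})$.

The optimal exponent at fixed discount remains open, between $1/5$ and $1/2$. Risk measures that give every outcome a fixed share of its nominal weight, such as a mixture of the mean and conditional value-at-risk, violate Assumption 1 and are not covered by the lower bounds. Theorem 3 concerns size only and does not provide an efficient separation oracle.

## Appendix A: Proof of Lemma 3

Write $\Delta=\mathrm{KL}(\mu\|\omega)$. Under $\omega$ and given $a$, the components $p_j$ are independent and uniform on
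$$N_j(a)=\{(r,z):a_{j,r}-z\in\Lambda_j\bmod Q\},\qquad|N_j(a)|=R|\Lambda_j|.$$
Extend both $\mu$ and $\omega$ as follows. Given $(p,a)$, draw independent uniform *decoys* $p_j'\in N_j(a)$. Let $U_j$ list $p_j$ and $p_j'$ in random order, and let $U=(U_j)_j$. The extension leaves the relative entropy equal to $\Delta$.

Under $\omega$ and given $U$, the row $p$ is selected by fair coins that are independent of $a$. So $p$ and $a$ are conditionally independent, and expanding the logarithm gives
$$\Delta=I_\mu(p;a\mid U)+\mathrm{KL}(\mu_{aU}\|\omega_{aU})+\mathrm{KL}(\mu_{pU}\|\omega_{pU})-\mathrm{KL}(\mu_U\|\omega_U),\tag{8}$$
where $I_\mu$ is mutual information. Since $\mu$ and $\omega$ have the same marginals,
$$\Delta=\mathbb E_a\mathrm{KL}(\mu_{p|a}\|\omega_{p|a})=\mathbb E_p\mathrm{KL}(\mu_{a|p}\|\omega_{a|p}).\tag{9}$$

*First term.* Given $U$, the law $\nu$ of $(p,a)$ under $\mu$ is proportional to $G(p,a)\,\omega(p|U)\,\omega(a|U)$. Its rank is at most that of $G$. By Cauchy–Schwarz, the matrix $\nu(p,a)/\sqrt{\nu(p)\nu(a)}$ has operator norm at most one. Its squared Frobenius norm is therefore at most its rank. By Jensen's inequality,
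$$I_\nu(p;a)\le\ln\sum_{p,a}\frac{\nu(p,a)^2}{\nu(p)\nu(a)}\le\ln\operatorname{rank}G.$$

*Second term.* Fix $a$ and $j$, and put $N=|N_j(a)|\ge4$. If $p_j$ has density $\varphi$ with respect to the uniform law, then $U_j=(u,u')$ has density $\bar\varphi=(\varphi(u)+\varphi(u'))/2$. For $v,v'\ge0$, Pinsker's inequality on two points gives
$$\frac{v\ln v+v'\ln v'}2-\frac{v+v'}2\ln\frac{v+v'}2\ge\frac{(v-v')^2}{4(v+v')}\ge\frac{(\sqrt v-\sqrt{v'})^2}4.$$
Averaging over uniform $u,u'$ yields
$$\mathbb E\varphi\ln\varphi-\mathbb E\bar\varphi\ln\bar\varphi\ge\tfrac12\operatorname{Var}\sqrt\varphi.$$
The logarithmic Sobolev inequality for the uniform law on $N$ points [19, Theorem A.1] states that
$$\mathbb E\varphi\ln\varphi\le\frac{\ln(N-1)}{1-2/N}\operatorname{Var}\sqrt\varphi.$$
The constant is at most $2\ln N\le R/4$. So the channel $p_j\mapsto U_j$ multiplies relative entropy from the uniform law by at most $1-2/R$.

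Still conditioning on $a$, the chain rule and convexity extend this to all components:
$$\begin{aligned}\mathrm{KL}(\mu_U\|\omega_U)&=\sum_j\mathbb E\,\mathrm{KL}(\mu_{U_j|U_{<j}}\|\omega_{U_j})\\&\le\sum_j\mathbb E\,\mathrm{KL}(\mu_{U_j|p_{<j}}\|\omega_{U_j})\le\Big(1-\frac2R\Big)\mathrm{KL}(\mu_p\|\omega_p).\end{aligned}$$
By (9), the second term of (8) is at most $(1-2/R)\Delta$.

*Third term.* Fix $p$. Under $\omega$, the entries of $a$ are then independent. The decoys can be generated by choosing uniform indices $r_j'$, independently of $a$, and reading only the entries $a_{j,r_j'}$. Each entry is read with probability $1/R$.

Order the entries. By the chain rule and convexity, the relative entropy of any subset of entries is at most the sum of the corresponding terms in the chain rule for the whole array. Averaging over the subset, and using data processing and (9), bounds the third term of (8) by $\Delta/R$.

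Thus (8) gives $\Delta\le\ln\operatorname{rank}G+(1-1/R)\Delta$. ∎

## Appendix B: Proof of Lemma 5

The proof embeds a random pattern matrix [13] in $G$. For each $j$, choose four distinct uniform indices $r_j^{e,\epsilon}\in[R]$ and four independent uniform numbers $z_j^{e,\epsilon}\in\mathbb Z_Q$, labelled by $(e,\epsilon)\in\{1,2\}\times\{\pm1\}$. Also choose independent uniform values for the column entries at all other indices.

A label $(e_j,\epsilon_j)_{j\in[k]}$ specifies the row $(r_j^{e_j,\epsilon_j},z_j^{e_j,\epsilon_j})_j$. A label $\zeta\in\{\pm1\}^{k\times2}$ specifies the column with
$$a_{j,r_j^{e,\epsilon}}=z_j^{e,\epsilon}+y_j^{\,\epsilon\zeta_{j,e}}\pmod Q.$$
For such a row and column, $y(p,a)=y^o$ with $o_j=\epsilon_j\zeta_{j,e_j}$. For fixed labels, $(p,a)$ is uniform among the pairs with this value of $y$, because the unselected numbers $z_j^{e,\epsilon}$ are independent and uniform.

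Let $A$ be the resulting $4^k\times4^k$ matrix of entries of $G$. It has rank at most $M$ and entries in $[-1,1]$, so its trace norm is at most $\sqrt M\,4^k$. For $S\subseteq[k]$, let $E_S$ be the matrix with entries $\prod_{j\in S}o_j$. Expanding the indicator of $o=\xi$ gives
$$f(y^\xi)=16^{-k}\sum_{S\subseteq[k]}\mathbb E\langle A,E_S\rangle\prod_{j\in S}\xi_j.\tag{10}$$

The matrix $E_S$ is a Kronecker product of $4\times4$ matrices. For $j\notin S$, the factor is the all-ones matrix, of norm $4$. For $j\in S$, it is $(\epsilon\zeta_e)$, which has zero row and column sums and norm $2\sqrt2$. Hence $\|E_S\|=4^k2^{-|S|/2}$, and distinct $E_S$ have orthogonal row spaces and orthogonal column spaces.

Any signed sum of the $E_S$ with $|S|\ge W$ therefore has operator norm at most $4^k2^{-W/2}$. These terms contribute at most $\sqrt M\,2^{-W/2}$ to (10). ∎

## Appendix C: Proof of Lemma 6

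The following inequality of Ehlich–Zeller and Rivlin–Cheney is used in the form given in [20]. If a real polynomial $P$ takes values in an interval of length $\ell$ at $0,1,\dots,N$, and $|P'|\ge\delta>0$ somewhere on $[0,N]$, then
$$\deg P\ge\sqrt{\delta N/(\delta+\ell)}.\tag{11}$$

By LP duality, there are functions $u,v$ with $\ln|F(p,a)|\le u(p)+v(a)$ on $\mathcal P(B,s+W)$ and $\mathbb Eu+\mathbb Ev=\Phi(B,s+W)$. Put $G=Fe^{-u-v}$. Then $|G|\le1$ on $\mathcal P(B,s+W)$, and
$$\Phi_G(B,s)=\Phi(B,s)-\Phi(B,s+W).\tag{12}$$

Let $G_0$ be $G$ with the irregular rows set to zero, and define $f$ from $G_0$ as in Lemma 5. By Lemma 2, $\sigma(y)f(y)$ is the mean of $|G_0|$ over the pairs with $y(p,a)=y$. Let $A_i$ be the maximum of $|f|$ on $\Lambda(B,i)$. The main step is to show that
$$A_i\le\max\{4\eta,\ A_{i+2}/2\},\qquad s\le i\le s+W-2.\tag{13}$$

Suppose (13) fails, and let $y$ attain $A_i$. Let $t$ be whichever of $t_{i+1},t_{i+2}$ is permitted on the losing side of $y$. It exceeds all of $y_0,\dots,y_k$. The losing side has $8W^2$ indices in $[k]$. Raising any nonempty subset of these coordinates to $t$ reverses $\sigma$ and keeps the vector in $\Lambda(B,i+2)$.

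By Lemma 5, $\sigma(y)f$ is within $\eta$ of a polynomial of degree less than $W$ in the indicators of that subset. Averaging over subsets of equal size gives a univariate polynomial $P$ of degree less than $W$ with
$$|P(0)-A_i|\le\eta,\qquad-A_{i+2}-\eta\le P(q)\le\eta\quad(q=1,\dots,8W^2).$$
Since $A_i>4\eta$ and $A_{i+2}<2A_i$, these values lie in an interval of length $7A_i/2$. Also $P(0)-P(1)\ge A_i/2$. Then (11) gives $\deg P\ge W$, a contradiction. This proves (13).

Iterating (13) gives $A_s\le\max\{4\eta,2^{-\lfloor W/2\rfloor}\}=4\eta<1$.

Let $G_1$ be $G$ with the irregular rows multiplied by $4\eta$. On $\mathcal P(B,s)$, we have $\mathbb E_\omega|G_1|\le8\eta$. At most half of the rows are irregular, so
$$\Phi_{G_1}(B,s)\ge\Phi_G(B,s)+\tfrac12\ln(4\eta).$$
Lemma 4 for $G_1$, together with (12), yields
$$\Phi(B,s+W)-\Phi(B,s)\ge\frac{W\ln2}4-2\ln2-\frac{\ln M}4-0.03\,W\ge\frac W{10}.\qquad∎$$

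## Appendix D: Proof of Lemma 7

Let $\mu$ attain $\Phi(B,s)$. Draw a uniform column $a$. For $i\in[2K]$, put $a_i=a+it_s\mathbf 1\pmod Q$, and draw $p_i$ from $\mu(\cdot\mid a_i)$, independently given $a$. Each pair $(p_i,a_i)$ has law $\mu$. The first $K$ pairs and the last $K$ pairs form two blocks with the same law.

Among all bases of the column space of $F$ that consist of columns of $F$, fix one of maximum volume. Process each block separately, starting from this basis and breaking ties by a fixed rule.

At step $i$, expand column $a_i$ in the current basis, with coefficients $\theta_c$. Since $F(p_i,a_i)=\sum_c\theta_cF(p_i,c)$, some member $c_i$ of the basis satisfies
$$|\theta_{c_i}F(p_i,c_i)|\ge|F(p_i,a_i)|/M>0.$$
Replace $c_i$ by $a_i$. The result is again a basis, and its volume is multiplied by $|\theta_{c_i}|$. The final volume is at most the initial one. Summing over a block therefore gives
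$$\sum_i\ln|F(p_i,c_i)|\ge\sum_i\ln|F(p_i,a_i)|-K\ln M.\tag{14}$$

At most $M$ steps remove a member of the initial basis. Every other step $i$ removes the column inserted at an earlier step $i'$ of the same block, and these indices $i'$ are distinct. Keep exactly $K-M$ such pairs $(i,i')$, chosen by a fixed rule. Each block is left with $M$ unused row indices and $M$ unused column indices.

Take the kept pairs of the second block. Add $M$ pairs that match its unused row indices with the unused column indices of the first block. Let $\mu'$ be the law of $(p_i,a_{i'})$ for a uniformly chosen one of these $K$ pairs.

Each row index of the second block is used once, so the row marginal of $\mu'$ is uniform. The unused columns of the two blocks have the same law, so the column marginal is uniform too. Every pair has $1\le i-i'<2K$ and
$$y(p_i,a_{i'})=y(p_i,a_i)-(i-i')t_s\mathbf 1\in\Lambda(B',0).$$
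Thus $\mu'$ is a coupling on $\mathcal P(B',0)$.

The $M$ terms discarded from the left side of (14) are each at most $\ln\kappa$. The $M$ added terms are nonnegative by Lemma 2. Taking expectations,
$$\Phi(B',0)\ge\Phi(B,s)-\ln M-\frac{M\ln\kappa}K\ge\Phi(B,s)-\ln M-1.\qquad∎$$

## Appendix E: Proof of Theorem 3

The construction uses the Chebyshev approximation of a conjunction [20], followed by dimension reduction [21].

*The sets.* Let $\delta=1/(4\lceil H\rceil)$. Let $\mathcal V$ be the set of $V\in(\delta\mathbb Z)^{\mathcal X}$ with $\|V\|_\infty\le2^b\lceil H\rceil$. For a map $\Psi:\mathcal V\to\mathbb R^m$ constructed below, define
$$\mathcal C_d=\operatorname{conv}\{\Psi(V):V(x)\le\hat{\mathcal T}_dV+\delta\},\qquad\mathcal K_\tau=\operatorname{conv}\{\Psi(V):V(x_0)\ge\tau\},$$
where $x$ is the state of $d$. Rounding $V^*_{\mathcal D}$ down to the grid proves (C1).

*A violated constraint.* Suppose $V^*=V^*_{\mathcal D}$ has $V^*(x_0)\le\tau-1$. Let $d_x$ attain the minimum in $\mathcal TV^*(x)$. Add an index $\star$ with $V(\star)=0$ and $V^*(\star)=-1/2$, and order the $n+1$ indices. Let $\chi_i(V)$ indicate that $i$ is the first maximizer of $e=V-V^*$. Then $\sum_i\chi_i=1$.

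If $\chi_\star(V)=1$, then $V(x_0)\le\tau-1/2$. If $\chi_x(V)=1$, then $e_x\ge1/2$ and
$$\hat{\mathcal T}_{d_x}V\le V^*(x)+\gamma e_x\le V(x)-2\delta.$$
So $\chi_\star$ vanishes on the vectors defining $\mathcal K_\tau$, and $\chi_x$ vanishes on those defining $\mathcal C_{d_x}$.

*The features.* Each difference $V(i')-V(i)$ ranges over at most $2^\ell$ consecutive grid points, where $\ell=O(b+\ln H)$. Let $\varphi(V)$ be the binary vector recording, for each ordered pair $(i,i')$, which dyadic intervals of this grid contain the difference.

The event that $i'$ is ranked above $i$ by $e$, with ties broken by the order, is a threshold condition on this difference. It is a disjoint union of at most $\ell+1$ dyadic intervals. Hence the number of indices ranked above $i$ equals $\langle\psi_i,\varphi(V)\rangle$ for a binary vector $\psi_i$ determined by $V^*$. Both vectors have squared norm at most $(n+1)^2(\ell+1)$. Over all $V$, $V^*$ and $i$, there are $2^{O(n\ell)}$ such vectors.

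Let $\epsilon=1/(10(n+1))$. A rescaled Chebyshev polynomial of degree $D=O(\sqrt n\ln n)$ has the form $P(t)=\prod_{q=1}^D(1-t/s_q)$, with all $s_q\in[1,n]$ and $|P|\le\epsilon$ on $[1,n]$. Therefore $\chi_i(V)$ is within $\epsilon$ of
$$P(\langle\psi_i,\varphi(V)\rangle)=\Big\langle\bigotimes_{q=1}^D(1,-\psi_i/s_q),\ (1,\varphi(V))^{\otimes D}\Big\rangle.$$
Both tensors have norm at most $\Gamma=(1+(n+1)^2(\ell+1))^{D/2}$.

By the Johnson–Lindenstrauss lemma, any $N$ vectors of norm at most $\Gamma$ can be mapped linearly into dimension $O(\Gamma^4\epsilon^{-2}\ln N)$ with all inner products changed by at most $\epsilon$. Apply it once to all the tensors above. This gives $m=O(\Gamma^4n^3\ell)$, a map $\Psi$ independent of the dataset, and vectors $\nu_i$ with
$$|\langle\nu_i,\Psi(V)\rangle-\chi_i(V)|\le2\epsilon,\qquad\|\nu_i\|,\ \|\Psi(V)\|\le2\Gamma.$$

*Verification of (C2).* Let $L=\lceil\log_2(2\Gamma/\epsilon)\rceil$. Suppose $w$ is within $2^{-L}$ of $\mathcal K_\tau$ and of every $\mathcal C_{d_x}$. Then $\langle\nu_i,w\rangle\le3\epsilon$ for each $i$, so these numbers sum to at most $3/10$. But $w$ is also within $2^{-L}$ of $\operatorname{conv}\Psi(\mathcal V)$, and $\sum_i\chi_i=1$. So they sum to at least $7/10$, a contradiction.

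Finally, $\ln m+L=O(D\ln(n\ell))$, which is the stated bound. ∎
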